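# Concentration and limit law of the estimation error for lagged covariance and cross-covariance operators in Cartesian products of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lagged (cross-)covariance operators of stacked functional time series are estimated by averaging over $L$ windows, of lengths $m$ and $n$, that advance with a common stride. We study the squared Hilbert–Schmidt error for Bernoulli shifts with four moments and summable physical dependence coefficients. We prove a non-asymptotic bound of optimal order for its mean absolute deviation. If $L$ and $\max(m,n)$ diverge, we obtain a law of large numbers for the error on the scale $mn/L$, and a normal approximation with explicit, possibly degenerate, variance. No relation between $L$, $m$, $n$, the stride and the lag is required. Estimating the means does not affect the law of large numbers, nor the normal approximation if $\min(m,n)=\mathrm o(L)$.

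**MSC2020 subject classifications:** 60F05, 62M10, 62R10.

**Keywords and phrases:** Central limit theorem, functional time series, lagged cross-covariance operator, physical dependence, Pisier's inequality.

## 1. Introduction

Many procedures for functional time series begin by stacking consecutive observations and estimating lagged covariance operators of the stacked process. The number of stacked observations often grows with the sample size. The estimation error then lives in a space that changes with the sample, so central limit theorems in a fixed Hilbert space do not describe it.

**Related work** Kühnert (2022, [9]) states limits for the normalized mean squared errors of these estimators (Theorems 4.1 and 4.3 there), and upper bounds with an extra factor 3 for unknown means. He leaves the asymptotic distribution of the errors open. His later article [10] gives upper bounds for $L^p$-$m$-approximable processes. Rice & Shum [15] derive limit laws in a fixed space.

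For a growing number of entries, limit laws are known in special configurations. Sums of squared autocovariances were treated by Hong [5] for i.i.d. data and by Shao [16] for white noise. Horváth & Rice [7] treat cross-covariances of two independent functional series. The closest result that we know is Xiao & Wu [18, Theorem 4]. It concerns $\mathrm O(N^\beta)$ autocovariances, $\beta<1$, of a correlated real series of length $N$. It requires eight moments and $\sum_kk^6\delta_8(k)<\infty$ for the physical dependence coefficients of order eight. Sample covariance matrices of independent vectors are covered by random matrix theory [2, 11, 14].

**Contributions** For processes $X$ and $Y$ in real, separable Hilbert spaces $\mathcal U$ and $\mathcal V$, a stride $p\in\mathbb N$ and a shift $s\in\mathbb Z$, put
$$\mathscr X_k:=(X_{kp+1},\dots,X_{kp+m})^T,\qquad \mathscr Y_k:=(Y_{kp+s+1},\dots,Y_{kp+s+n})^T. \tag{1.1}$$
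For centered processes, the operator of interest and its estimator are
$$\mathscr C:=\mathbb E(\mathscr X_0\otimes\mathscr Y_0),\qquad \hat{\mathscr C}:=\frac1L\sum_{k=1}^L\mathscr X_k\otimes\mathscr Y_k. \tag{1.2}$$
Up to relabelling, this is the lag-$h$ setting of [9] with equal strides and $s=(m+h-n)p$. Under four moments and summable physical dependence, we prove the following.

- The squared error concentrates around its mean, with a non-asymptotic bound of optimal order.
- If $L\to\infty$ and $\max(m,n)\to\infty$, the squared error satisfies a law of large numbers and a normal approximation, which can be degenerate. The windows may overlap arbitrarily and may be much longer than $L$. For growing Cartesian powers, this answers the question of [9] for the squared error.
- Unknown means leave the first-order constant unchanged. They also leave the normal approximation unchanged if $\min(m,n)=\mathrm o(L)$.

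The error has scale $mn/L$, whereas [9] has $\min(m,n)/L$. Remarks 4.1 explain the difference. The main difficulty is that the squared error is quartic in the data, so its variance can be infinite. We therefore work in $L^1$ and iterate the inequality of Ivanisvili, van Handel & Volberg [8].

**Structure** Section 2 gives examples, and Section 3 fixes notation. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A, and the general lemmas on which they rest are in Appendix B.

## 2. Motivational examples

**Example 2.1** (Overlapping windows). For $Y=X$, $m=n$, $p=1$ and $s=0$, $\hat{\mathscr C}$ is the operator in empirical Yule–Walker equations of order $m$. For invertible linear processes one lets $m\to\infty$, see [1].

**Example 2.2** (Many lags). For $Y=X$, $n=p=1$ and $s=m$, the entries of $\hat{\mathscr C}$ are the empirical autocovariances at lags $1,\dots,m$, each computed from $L$ products.

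**Example 2.3** (Disjoint windows). For real $Y=X$, $m=n=p$ and $s=0$, $\hat{\mathscr C}$ is the sample covariance matrix of $L$ dependent vectors of dimension $m$.

## 3. Definitions and basics

### 3.1. General notation

We write $\vee$ and $\wedge$ for maximum and minimum, $x^+:=x\vee0$, and $x\otimes y:=\langle x,\cdot\rangle y$. Operators carry the Hilbert–Schmidt norm and inner product unless stated otherwise. For a random element $F$, put $F^\circ:=F-\mathbb EF$ and $\|F\|_r:=(\mathbb E\|F\|^r)^{1/r}$. For an array $f$ of numbers or vectors, $|f|_r$ is the $\ell^r$-norm of the norms of its entries. We denote the Wasserstein-1 distance by $d_W$. The symbol $\lesssim$ hides absolute constants, while $\mathrm O(\cdot)$ and $\mathrm o(\cdot)$ may depend on the processes.

### 3.2. Lagged covariance and cross-covariance operators

For centered, jointly stationary processes, define
$$C_{XY;r}:=\mathbb E(X_0\otimes Y_r),\qquad \gamma_X(r):=\mathbb E\langle X_0,X_r\rangle,\qquad \phi_{XY}(r):=\sum_{e\in\mathbb Z}\langle C_{XY;e},C_{XY;e+r}\rangle,$$
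$$\theta(d,r):=\mathbb E\big\langle (X_0\otimes Y_d)^\circ,(X_r\otimes Y_{r+d})^\circ\big\rangle .$$

### 3.3. Weak dependence

Let $(\varepsilon_a)_{a\in\mathbb Z}$ be i.i.d., with an independent copy $(\varepsilon'_a)$. For a function $F$ of $(\varepsilon_a)$, let $F^{\{a\}}$ result from replacing $\varepsilon_a$ by $\varepsilon_a'$, and put $D_aF:=F-F^{\{a\}}$. The following coefficients are due to Wu [17].

**Definition 3.1.** *Let $Z_t=g((\varepsilon_{t+a})_{a\in\mathbb Z})$ be a centered Hilbert space-valued process with $\|Z_0\|_4<\infty$. Put*
$$\delta_Z(t):=\|D_0Z_t\|_4,\qquad \Theta(Z):=\sum_{t\in\mathbb Z}\delta_Z(t).$$
*We call $Z$ admissible if $\Theta(Z)<\infty$. We call it simple if $Z_0$ is bounded, takes values in a finite-dimensional subspace and depends on finitely many $\varepsilon_a$.*

Centered $L^4$-$m$-approximable processes [6] are admissible, since for $t\ge1$, $\delta_Z(t)$ is at most twice the $t$-th approximation error. So are linear processes with centered i.i.d. $L^4$-innovations and summable operator norms of the coefficients.

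## 4. Main results

### 4.1. General assumptions

**Assumption 4.1.** $X$ and $Y$ are admissible with respect to the same sequence $(\varepsilon_a)$.

Limits are taken along arbitrary sequences of $(L,m,n,p,s)$, with $X$ and $Y$ fixed.

**Assumption 4.2.** $L\to\infty$ and $m\vee n\to\infty$.

The rescaled error, the overlap of the windows and the scale of the fluctuations are
$$T:=L^2\|\hat{\mathscr C}-\mathscr C\|^2,\qquad \rho:=L\wedge\Big\lceil\frac{m\wedge n}p\Big\rceil,\qquad \sigma^2:=\rho Lmn(L+m+n).$$
We also put
$$\tau_p:=\sum_{r\in\mathbb Z}\gamma_X(rp)\gamma_Y(rp),\qquad \tau_{L,p}:=\sum_{|r|<L}\Big(1-\frac{|r|}L\Big)\gamma_X(rp)\gamma_Y(rp).$$

### 4.2. Preliminaries

**Lemma 4.1.** *Under Assumption 4.1, $\sum_r|\theta(d,r)|\le4\Theta(X)^2\Theta(Y)^2$ for all $d$. Moreover, $\theta(d,\cdot)\to\gamma_X\gamma_Y$ in $\ell^1(\mathbb Z)$ as $|d|\to\infty$.*

**Remarks 4.1.** Assumption 4.7 of [9] demands $\sum_{d,r}|\theta(d,r)|<\infty$. By Lemma 4.1, $\theta(d,0)\to\mathbb E\|X_0\|^2\,\mathbb E\|Y_0\|^2$. That assumption thus fails for every pair of non-zero admissible processes, including i.i.d. ones. The next theorem gives the normalization and the constant that hold for these processes.

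### 4.3. The error for lagged cross-covariance operators

**Theorem 4.1.** *Let Assumption 4.1 hold.*

*(a) For all $L,m,n,p\in\mathbb N$ and $s\in\mathbb Z$,*
$$\mathbb E|T-\mathbb ET|\lesssim\Theta(X)^2\Theta(Y)^2\,\sigma. \tag{4.1}$$

*(b) If $L\to\infty$, then*
$$\frac L{mn}\mathbb E\|\hat{\mathscr C}-\mathscr C\|^2=\frac1{mn}\sum_{i=1}^m\sum_{j=s+1}^{s+n}\sum_{r\in\mathbb Z}\theta(j-i,rp)+\mathrm o(1).$$
*If also $m\vee n\vee|s|\to\infty$, the right-hand side is $\tau_p+\mathrm o(1)$.*

*(c) Under Assumption 4.2,*
$$\mathbb E\Big|\frac L{mn}\|\hat{\mathscr C}-\mathscr C\|^2-\tau_p\Big|\to0.$$

To describe the fluctuations, take four independent copies $(X^l,Y^l)$, $l=1,\dots,4$, of the pair $(X,Y)$. For a permutation $\pi$ of $\{1,2,3,4\}$, put
$$Q_\pi:=\sum_{k,k'=1}^L\langle\mathscr X_k^{\pi(1)},\mathscr X_{k'}^{\pi(3)}\rangle\langle\mathscr Y_k^{\pi(2)},\mathscr Y_{k'}^{\pi(4)}\rangle,\qquad U:=\frac1{\sqrt{24}}\sum_\pi Q_\pi.$$
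Further, put
$$\Lambda:=\sum_{k,k'=1}^L\Big(n\,\gamma_Y((k'-k)p)\langle\mathscr X_k,\mathscr X_{k'}\rangle^\circ+m\,\gamma_X((k'-k)p)\langle\mathscr Y_k,\mathscr Y_{k'}\rangle^\circ\Big),$$
$$v:=\mathbb EU^2+\mathbb E\Lambda^2 .$$
The first summand of $v$ involves only second moments of $(X,Y)$. The second involves moments up to order four.

**Theorem 4.2.** *Let Assumptions 4.1–4.2 hold. Then $v=\mathrm O(\sigma^2)$, and*
$$d_W\Big(\frac{T-\mathbb ET}\sigma,\ \mathcal N\Big(0,\frac v{\sigma^2}\Big)\Big)\to0. \tag{4.2}$$
*In particular, $(T-\mathbb ET)/\sqrt v\overset d\to\mathcal N(0,1)$ if $\liminf v/\sigma^2>0$. If $p$ is bounded, $\mathbb ET$ may be replaced by $Lmn\,\tau_{L,p}$.*

The variance simplifies if the windows are short compared with the observed series. Let $\iota(d)$ count the pairs $(i,j)$ with $1\le i\le m$, $s<j\le s+n$ and $j-i=d$. Put
$$\chi_1:=\sum_{q\in\mathbb Z}(m-|q|p)^+(n-|q|p)^+,\qquad\chi_2:=\sum_{q\in\mathbb Z}\iota(qp)\,\iota(-qp).$$

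**Theorem 4.3.** *Let Assumptions 4.1–4.2 hold.*

*(a) If $m\vee n=\mathrm o(Lp)$, and either $m\wedge n\to\infty$ or $p=1$, then*
$$\mathbb EU^2=2L^2\sum_{r\in\mathbb Z}\Big(\chi_1\,\phi_{XX}(rp)\phi_{YY}(rp)+\chi_2\,\phi_{XY}(rp)^2\Big)+\mathrm o(\sigma^2).$$

*(b) If $m\vee n=\mathrm o(L)$, then $\mathbb E\Lambda^2=\mathrm o(\sigma^2)$.*

*(c) If $X$ and $Y$ are independent sequences of i.i.d. $\mathcal N(0,1)$ variables, then $v\ge\sigma^2/32$. Hence the order in (4.1) is attained along every sequence satisfying Assumption 4.2.*

### 4.4. The error for lagged covariance operators

**Corollary 4.1.** *Let $Y=X\neq0$ be admissible, let $m\vee n\to\infty$ with $m\vee n=\mathrm o(L)$, and let $m\wedge n\to\infty$ or $p=1$. Then*
$$\frac{T-\mathbb ET}{L\big(2(\chi_1+\chi_2)\sum_r\phi_{XX}(rp)^2\big)^{1/2}}\overset d\longrightarrow\mathcal N(0,1).$$
*If $p$ is bounded, $\mathbb ET$ may be replaced by $Lmn\,\tau_{L,p}$.*

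**Remarks 4.2.** (a) In Example 2.1 with $m\to\infty$ and $m=\mathrm o(L)$, we have $\chi_1=\chi_2\sim2m^3/3$. Hence
$$m^{-3/2}\big(L\|\hat{\mathscr C}-\mathscr C\|^2-m^2\tau_{L,1}\big)\overset d\longrightarrow\mathcal N\Big(0,\frac83\sum_r\phi_{XX}(r)^2\Big).$$

(b) In Example 2.2, under the same growth conditions, $\chi_1=m$ and $\chi_2=0$. Hence
$$m^{-1/2}\big(L\|\hat{\mathscr C}-\mathscr C\|^2-m\tau_{L,1}\big)\overset d\longrightarrow\mathcal N\Big(0,2\sum_r\phi_{XX}(r)^2\Big).$$
For real data this is the limit law of [18, Theorem 4], here for autocovariances with equally many summands at each lag. It holds with four moments instead of eight, without the weight $k^6$, and up to $m=\mathrm o(L)$.

(c) In Example 2.3 with standardized i.i.d. data and $m/L\to y\in(0,\infty)$, we get $v/L^4\to4y^2+4(\mathbb EX_0^4-1)y^3$. For Gaussian data this agrees with [11].

(d) Fourth moments cannot be dropped, since for $Y=X$ and $s=0$ they are necessary for $\mathbb ET<\infty$. If $m$ and $n$ are bounded, $(T-\mathbb ET)/\sigma$ is bounded below and has no non-degenerate normal limit.

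### 4.5. Unknown first moments

For $L\ge2$, let $\bar{\mathscr X}$ and $\bar{\mathscr Y}$ be the averages of the $L$ windows. The mean-corrected estimator of [9] is
$$\hat{\mathscr C}':=\frac1{L-1}\sum_{k=1}^L(\mathscr X_k-\bar{\mathscr X})\otimes(\mathscr Y_k-\bar{\mathscr Y}).$$
It is unchanged if constants are added to $X$ and $Y$, so we may keep both centered. Put $T':=L^2\|\hat{\mathscr C}'-\mathscr C\|^2$.

**Theorem 4.4.** *Under Assumption 4.1, $\mathbb E|T'-T|=\mathrm O(\sqrt L\,mn)$, so Theorem 4.1 (b)–(c) holds for $\hat{\mathscr C}'$. If moreover Assumption 4.2 holds and $m\wedge n=\mathrm o(\rho L)$, then $\mathbb E|T'-T|=\mathrm o(\sigma)$. In that case Theorem 4.2 and Corollary 4.1 hold for $T'$.*

## 5. Conclusions

**Summary** Under four moments and summable physical dependence, and for a common stride, we determined the first-order behaviour of the squared Hilbert–Schmidt error and its fluctuations on the scale $\sigma$. For centered processes this requires only $L\to\infty$ and $m\vee n\to\infty$.

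**Outlook** We have not treated rates of convergence in (4.2), finer scales when $v=\mathrm o(\sigma^2)$, or data-driven centering. Unequal strides would need another target, since $\mathbb E(\mathscr X_k\otimes\mathscr Y_k)$ then generally depends on $k$.

## Appendix A: Proofs

By homogeneity we assume $\Theta(X),\Theta(Y)\le1$. Throughout, $k,k'\in\{1,\dots,L\}$, $i\in\{1,\dots,m\}$ and $j\in\{s+1,\dots,s+n\}$. We begin with some counting.

Let $I_1=I_3$ be the set of all $kp+i$, and $I_2=I_4$ the set of all $kp+j$. An integer has at most $\mu:=L\wedge\lceil m/p\rceil$ representations $kp+i$, and at most $\nu:=L\wedge\lceil n/p\rceil$ representations $kp+j$. We have $\rho=\mu\wedge\nu$ and
$$\mu|I_1|\le3Lm,\qquad\nu|I_2|\le3Ln,\qquad n\mu\vee m\nu\le2\rho(m\vee n).$$
The first bound is clear for $p\ge m$. Otherwise it follows from $|I_1|\le Lp+m$ and $\mu\le L\wedge(2m/p)$. The second is analogous. For the third, let $n\le m$. Then either $\rho=L\ge\mu$, or $n\mu\le nm/p+n\le2\rho m$. With $\lambda^2:=\rho\mu\nu$ and $P:=(|I_1||I_2|)^{1/4}$, we obtain
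$$\lambda P^2\le3\sigma,\qquad\mu^2n^2|I_1|\le6\sigma^2,\qquad\nu^2m^2|I_2|\le6\sigma^2. \tag{A.1}$$

For $t\in\mathbb Z^4$, let $w(t)$ count the $(k,k',i,j)$ with
$$t=(kp+i,\ kp+j,\ k'p+i,\ k'p+j).$$
The support of $w$ lies in the group $G:=\{t:t_3-t_1=t_4-t_2\in p\mathbb Z\}$, where any three coordinates determine the fourth. Also $w(t_3,t_4,t_1,t_2)=w(t)$, $w\le\rho$, $|w|_1=L^2mn$, and
$$\sum_{t_3,t_4}w\le\rho L,\qquad\sum_{t_2,t_4}w\le\mu n,\qquad\sum_{t_1,t_3}w\le\nu m,\qquad\sum_{t_2,t_3}w\le\mu\nu. \tag{A.2}$$
Schur's test therefore gives, for non-negative arrays $g$ and $\tilde g$,
$$\sum_tw(t)^2g(t_1,t_4)\tilde g(t_2,t_3)\le\lambda^2|g|_2|\tilde g|_2. \tag{A.3}$$
For $c\ne d$, fixing $t_c-t_d$ either determines $k$ from $(k',i,j)$ or fixes $i-j$. With $\eta^2:=L^{-1}+(m\vee n)^{-1}$, this yields
$$\rho\sum_{t:\,t_c-t_d=e}w(t)\le\eta^2\sigma^2,\qquad e\in\mathbb Z. \tag{A.4}$$
Put $w^*(t):=w(t_2,t_1,t_4,t_3)$. Counting pairs of representations by the difference $q$ of their first indices gives
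$$\begin{aligned}|w|_2^2&=\sum_{|q|<L}(L-|q|)^2(m-|q|p)^+(n-|q|p)^+,\\ \sum_tw(t)w^*(t)&=\sum_{|q|<L}(L-|q|)^2\iota(qp)\iota(-qp).\end{aligned} \tag{A.5}$$

Finally, put $B(x,y):=(\sum_kx_{kp+i}\otimes y_{kp+j})_{i,j}$ and $S:=B(X,Y)^\circ=L(\hat{\mathscr C}-\mathscr C)$. Then $T=\|S\|^2$ and
$$\langle B(x,y),B(\tilde x,\tilde y)\rangle=\sum_tw(t)\langle x_{t_1},\tilde x_{t_3}\rangle\langle y_{t_2},\tilde y_{t_4}\rangle. \tag{A.6}$$

**Proof of Lemma 4.1.** We have $\|D_a(X_r\otimes Y_{r+d})\|_2\le\delta_X(r-a)+\delta_Y(r+d-a)$, so (B.1) gives the bound.

For simple processes, expand in orthonormal coordinates. Then $\theta(d,r)-\gamma_X(r)\gamma_Y(r)$ equals
$$\kappa(d,r):=\sum_{\alpha,\beta}\Big(\operatorname{cum}(X_0^\alpha,Y_d^\beta,X_r^\alpha,Y_{r+d}^\beta)+\mathbb E(X_0^\alpha Y_{r+d}^\beta)\,\mathbb E(Y_d^\beta X_r^\alpha)\Big).$$
This function has finite support in $\mathbb Z^2$, which proves the convergence for simple processes. Lemma B.2 extends it to admissible ones. □

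**Proof of Theorem 4.1.** (a) For fixed parameters, both sides of (4.1) are continuous with respect to $\Theta$. So let $X$ and $Y$ be simple. Apply Lemma B.3, with its notation, to
$$\Phi(z^1,\dots,z^4):=\langle B(z^1,z^2)-L\mathscr C,\ B(z^3,z^4)-L\mathscr C\rangle$$
at $(X,Y,X,Y)$. This gives $\|T^\circ\|_1\lesssim\sum_{A\ne\emptyset}N_A$, where
$$N_A:=\big\|[f_A]\big\|_{4/(4-|A|)}\prod_{c\in A}|I_c|^{1/4}.$$
We show $N_A\lesssim\sigma$. We may interchange the two factors of $\Phi$, and also the roles of $X$ and $Y$. Hence the following cases suffice.

*Case $|A|\ge3$.* For $|A|=4$ we have $f_A\le w$, and $[w]\le\lambda$ by (A.3). For $A=\{1,2,3\}$ the index $t_4$ is determined. Thus $f_A^2\le\sum_{t_4}w^2\|Y_{t_4}\|^2$ and $[f_A]\le\lambda|(Y_u)_{u\in I_2}|_4$. In both cases $N_A\le\lambda P^2\le3\sigma$.

*Case $A=\{1,2\}$.* Here $f_A(t_1,t_2)\le\sum_k\|S_{t_1-kp,t_2-kp}\|$, where at most $\rho$ values of $k$ give valid indices. For non-negative arrays, Cauchy–Schwarz gives
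$$\sum_{i,j,k}g(i,j)g_1(kp+i)g_2(kp+j)\le\sqrt{\mu\nu}\,|g|_2|g_1|_2|g_2|_2 .$$
This implies $[f_A]^2\le\rho\sqrt{\mu\nu}\,|S|_4^2$. Combined with (B.4) for $\omega=(i,j)$, it also implies $\||S|_4\|_2\lesssim(\mu\nu)^{1/4}P$. Hence $N_A\lesssim\lambda P^2$.

*Case $A=\{1,4\}$.* Here $[f_A]\le|F|_4$ for $F(t_1,t_4):=\sum_{t_2,t_3}w(t)X_{t_3}\otimes Y_{t_2}$. By (B.4) and (A.3), $\||F^\circ|_4\|_2\lesssim\lambda P$. Since $t_2+t_3$ is fixed in this sum, Lemma B.1 (b) gives $\|\mathbb EF(t_1,t_4)\|\le\rho\le\lambda$. Thus $|\mathbb EF|_4\le\lambda P$ and $N_A\lesssim\lambda P^2$.

*Case $A=\{1,3\}$.* Here $f_A\le|H|$ for $H(t_1,t_3):=\sum_{t_2,t_4}w(t)\langle Y_{t_2},Y_{t_4}\rangle$. By (A.2), $|\mathbb EH(t_1,t_3)|\le\mu n|\gamma_Y(t_3-t_1)|$, so Schur's test gives $[\mathbb EH]\le\mu n$. This contributes at most $\mu n|I_1|^{1/2}\lesssim\sigma$ to $N_A$.

The matrix $H$ is block diagonal with respect to residue classes modulo $p$. For $1\le i_0\le p$, let $b_0$ be the number of $i$ congruent to $i_0$. Then
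$$H(i_0+up,i_0+u'p)=\sum_{\substack{0\le b<b_0\\1\le u-b,\ u'-b\le L}}\langle\mathscr Y_{u-b},\mathscr Y_{u'-b}\rangle .$$
Since $b_0\in\{\lfloor m/p\rfloor,\lceil m/p\rceil\}$, there are at most two different blocks $H_1$ and $H_2$. Now $[H^\circ]^2$ is the spectral norm of the matrix of squared entries of $H^\circ$. Hence $[H^\circ]\le|H_1^\circ|_4+|H_2^\circ|_4$.

Fix a class, and let $g,g_2,g_4\ge0$ have unit $\ell^2$-norm. The matrix $M_{kk'}:=\sum_jg_2(kp+j)g_4(k'p+j)$ satisfies $|M|_2\le\nu$. Cauchy–Schwarz, first in $(k,k')$ and then in $i$, gives
$$\begin{aligned}\sum_{t:\,t_1\equiv i_0}w(t)^2g(t_1,t_3)g_2(t_2)g_4(t_4)&\le\rho\sum_{i\equiv i_0}\sum_{k,k'}g(kp+i,k'p+i)M_{kk'}\\&\le\rho\nu\sqrt{b_0\mu}\ \le\ \lambda^2(1+m/L)^{1/2}.\end{aligned}$$
By (B.4) with $\omega=(t_1,t_3)$, the contribution of $H^\circ$ is $\lesssim\lambda P^2(1+m/L)^{1/4}$. This is at most $3\sigma$, because $\lambda^2P^4\le9\rho L^2mn$.

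*Case $A=\{1\}$.* Here $[f_A]=|V|_4$, where
$$V_u:=\sum_{(k,i):\,kp+i=u}\ \sum_jS_{ij}^*Y_{kp+j},\qquad u\in I_1,$$
is the gradient of $\Phi$ in $z^1$. It is affine in each of $z^2,z^3,z^4$, and the norms of its derivatives are the arrays $f_{A'}$ with $A'\supsetneq\{1\}$. Lemma B.3 with $d=3$ and the previous cases yield
$$|I_1|^{1/4}\,\big\||V^\circ|_4\big\|_{4/3}\lesssim\sum_{A'\supsetneq\{1\}}N_{A'}\lesssim\sigma .$$
Moreover, $\|D_aS_{ij}\|_2\le\sum_k(\delta_X(kp+i-a)+\delta_Y(kp+j-a))\le2$. So (B.1) gives $\|\mathbb EV_u\|\le2\mu n$, and $|I_1|^{1/4}|\mathbb EV|_4\lesssim\sigma$ by (A.1). This proves (a).

(b) By stationarity,
$$\mathbb ET=\sum_{i,j}\sum_{|r|<L}(L-|r|)\,\theta(j-i,rp)\le4Lmn. \tag{A.7}$$
By Lemma 4.1, the sequences $\theta(d,\cdot)$ have uniformly small tails in $\ell^1$. Hence $\sum_r(1-|r|/L)^+\theta(d,rp)-\sum_r\theta(d,rp)\to0$ uniformly in $d$ and $p$. This gives the first claim. If $m\vee n\vee|s|\to\infty$, the proportion of pairs with $j-i$ in a given bounded set tends to zero. Lemma 4.1 then gives the second claim.

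(c) Since $\rho\le m\wedge n$, we have $\sigma^2/(Lmn)^2\le2\eta^2\to0$. Now combine (a) and (b). □

The next lemma identifies the centering.

**Lemma A.1.** *Under Assumptions 4.1–4.2 and for bounded $p$, $\mathbb ET=Lmn\,\tau_{L,p}+\mathrm o(\sigma)$.*

*Proof.* For simple processes, (A.7) and the finite support of $\kappa$ show that the difference is $\mathrm O(L(m\wedge n))$. Since $\rho\ge L\wedge((m\wedge n)/p)$, we have $L^2(m\wedge n)^2\le p\eta^2\sigma^2$. By Lemma B.2 it remains to prove
$$|\mathbb ET-Lmn\,\tau_{L,p}|\lesssim\sqrt p\,\sigma. \tag{A.8}$$
By continuity we may again take $X$ and $Y$ simple.

Let $F^{[a]}$ result from $F$ by replacing $\varepsilon_b$ by $\varepsilon_b'$ for all $b>a$, and put $\tilde D_aF:=F^{[a]}-F^{[a-1]}$. Telescoping and interchanging $\varepsilon_a$ with $\varepsilon_a'$, as in Chatterjee [3], gives
$$\mathbb ET=\sum_a\mathbb E\langle S,\tilde D_aS\rangle=\frac12\sum_a\mathbb E\langle D_aS,\tilde D_aS\rangle .$$
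Insert
$$D_aS=B(D_aX,Y)+B(X^{\{a\}},D_aY),\qquad\tilde D_aS=B(\tilde D_aX,Y^{[a]})+B(X^{[a-1]},\tilde D_aY),$$
and use (A.6). We apply Lemma B.1 (b) to the four resulting terms, with the pairs $(\varepsilon_b,\varepsilon_b')$ as innovations.

The term containing $D_aX$ and $\tilde D_aY$ is
$$\sum_{a,t_1,t_4}\mathbb E\Big\langle D_aX_{t_1}\otimes\tilde D_aY_{t_4},\ \sum_{t_2,t_3}w(t)X^{[a-1]}_{t_3}\otimes Y_{t_2}\Big\rangle .$$
The first argument has $L^2$-norm at most $\delta_X(t_1-a)\delta_Y(t_4-a)$. The second has $L^2$-norm at most $2\lambda+\rho\le3\lambda$. So the term is bounded in modulus by $3\lambda(|I_1|\wedge|I_2|)\le9\sigma$. The other mixed term is treated in the same way.

The term containing $D_aX$ and $\tilde D_aX$ is
$$\sum_{a,t_1,t_3}\mathbb E\big(\langle D_aX_{t_1},\tilde D_aX_{t_3}\rangle H_a(t_1,t_3)\big),\qquad H_a(t_1,t_3):=\sum_{t_2,t_4}w(t)\langle Y_{t_2},Y_{t_4}^{[a]}\rangle .$$
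Here $\|H_a(t_1,t_3)^\circ\|_2\le2\sqrt{\rho\mu n}$. Replacing $H_a$ by its mean therefore costs at most $2|I_1|\sqrt{\rho\mu n}$. This is $\lesssim\sqrt p\,\sigma$, because $\mu|I_1|\le3Lm$ and $|I_1|\le Lp+m$. The fourth term is symmetric.

Thus $|\mathbb ET-\mathcal M|\lesssim\sqrt p\,\sigma$, where $\mathcal M$ is a sum of products of an expectation involving only $X$ and one involving only $Y$. Now generate $Y$ from an independent innovation sequence, and regard both processes as functions of the paired innovations. This leaves $\mathcal M$ unchanged and turns $\mathbb ET$ into exactly $Lmn\,\tau_{L,p}$. The triangle inequality gives (A.8). □

**Proof of Theorem 4.2.** *Step 1: reduction to simple processes.* By independence of the four copies,
$$\mathbb EQ_{\rm id}^2=\sum_{e\in\mathbb Z^4}\langle C_{XX;e_1},C_{XX;e_3}\rangle\langle C_{YY;e_2},C_{YY;e_4}\rangle\sum_tw(t)w(t+e)\le|w|_2^2\le\sigma^2 .$$
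All $Q_\pi$ have the same law, so $\|U\|_2\lesssim\sigma$.

For fixed $k'-k$, the sum of the $\langle\mathscr X_k,\mathscr X_{k'}\rangle$ has a matching array of coefficients in the sense of Appendix B. Its entries are at most $\mu$ and sum to at most $Lm$. Lemma B.1 gives
$$\|\Lambda\|_2\le2n\sqrt{\mu Lm}+2m\sqrt{\nu Ln}\lesssim\sqrt{\rho Lmn(m+n)}. \tag{A.9}$$
So $v\lesssim\sigma^2$.

By (4.1) and Lemma B.2, the maps $(X,Y)\mapsto T^\circ/\sigma\in L^1$ and $(X,Y)\mapsto(U,\Lambda)/\sigma\in L^2\oplus L^2$ are equicontinuous over all parameters. Hence so is $\sqrt v/\sigma$, and so is the left-hand side of (4.2). We may thus assume that $X$ and $Y$ are simple.

*Step 2: Wick expansion.* Write $(z_1,z_2,z_3,z_4):=(X_{t_1}^\alpha,Y_{t_2}^\beta,X_{t_3}^\alpha,Y_{t_4}^\beta)$ in orthonormal coordinates. Then $T=\sum_{\alpha,\beta,t}w(t)(z_1z_2)^\circ(z_3z_4)^\circ$. Expand by (B.7). The centerings cancel the terms containing ${:}z_1z_2{:}$ and ${:}z_3z_4{:}$. The terms containing ${:}z_1z_3{:}$ and ${:}z_2z_4{:}$ sum to $\Lambda$. Thus
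$$T^\circ=W+\Lambda+R,\qquad W:=\sum_{\alpha,\beta,t}w(t)\,{:}z_1z_2z_3z_4{:}\,,$$
where $R$ collects the terms ${:}z_1z_4{:}\,\mathbb E(z_2z_3)$, ${:}z_2z_3{:}\,\mathbb E(z_1z_4)$ and $z_c\,\mathbb E\prod_{d\ne c}z_d$.

Consider one of the Wick forms in $R$, with coefficient array $b$. The expectation in it vanishes unless the times involved are at bounded distance from each other. Since $t\in G$, each entry of $b$ is then a sum of $\mathrm O(1)$ terms, so $|b|_\infty=\mathrm O(\rho)$. By (A.4), $|b|_2^2\le|b|_\infty|b|_1=\mathrm O(\eta^2\sigma^2)$. Lemma B.4 (a) gives $\|R\|_2=\mathrm O(\eta\sigma)$.

*Step 3: higher cumulants.* By Schur's test and (A.2), the flattenings $12|34$, $13|24$ and $14|23$ of $w$ have squared spectral norms at most $\rho^2L^2$, $mn\mu\nu$ and $\mu^2\nu^2$, respectively. In a flattening with a single row index, the rows have disjoint supports. Its squared norm is thus at most $\rho L(\mu n\vee\nu m)$. All these bounds are at most $\eta^2\sigma^2$.

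The coefficient arrays of the $X$-part of $\Lambda$ are matrices on $I_1\times I_1$ with bounded bandwidth and entries $\mathrm O(\mu n)$. By (A.1) and $|I_1|\ge L$, they have $\ell^2$-norm $\mathrm O(\sigma)$ and spectral norm $\mathrm O(\eta\sigma)$. The same holds for the $Y$-part. By Lemma B.4 (b), every cumulant of $(W+\Lambda)/\sigma$ of order at least three tends to zero.

*Step 4: variance.* Expand $\mathbb EW^2$ and $\mathbb E(W\Lambda)$ in diagrams. A diagram with a block containing two entries of one row belonging to $W$ contributes $\mathrm O(\eta\sigma^2)$, by Lemma B.4 (a) and (A.4). This covers all diagrams of $\mathbb E(W\Lambda)$, since they have at most two blocks.

The remaining diagrams of $\mathbb EW^2$ are the 24 pairings between its two rows. Their sum is $\sum_\pi\mathbb E(Q_{\rm id}Q_\pi)=\mathbb EU^2$. Hence $\mathbb E(W+\Lambda)^2=v+\mathrm o(\sigma^2)$.

Along any subsequence on which $v/\sigma^2\to v_0$, the method of cumulants now gives $T^\circ/\sigma\overset d\to\mathcal N(0,v_0)$. Second moments are bounded, so the convergence holds in $d_W$. This proves (4.2). The statement on the centering is Lemma A.1. □

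**Proof of Theorem 4.3.** (a) In (A.5) only $|q|\le(m+n)/p=\mathrm o(L)$ contribute. Therefore
$$|w|_2^2=(1+\mathrm o(1))L^2\chi_1,\qquad \sum_tw(t)w^*(t)=(1+\mathrm o(1))L^2\chi_2,$$
and both are at most $\sigma^2$. By Lemmas B.1 (a) and B.2, we may take $X$ and $Y$ simple. With $w^\pi(u):=w(u_{\pi(1)},\dots,u_{\pi(4)})$, independence and stationarity of the copies give
$$\mathbb E(Q_{\rm id}Q_\pi)=\sum_{e\in\mathbb Z^4}\Gamma_\pi(e)\sum_tw(t)w^\pi(t+e).$$
Here $\Gamma_\pi$ has finite support and does not depend on $(L,m,n,p,s)$.

Up to sign, $\pi$ permutes the three linear forms
$$\ell_0=t_1-t_2-t_3+t_4,\qquad\ell_1=t_1+t_2-t_3-t_4,\qquad\ell_2=t_1-t_2+t_3-t_4 .$$
On the support of $w$ they equal $0$, $2(k-k')p$ and $2(i-j)$. If $\pi$ moves $\pm\ell_1$, the condition $w^\pi(t+e)\ne0$ confines $k-k'$ to at most $1+(m+n)/p=\mathrm o(L)$ values. If $\pi$ interchanges $\pm\ell_0$ and $\pm\ell_2$, that condition fixes $i-j$. In both cases the inner sum is $\mathrm o(\rho L^2mn)$.

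Only the Klein four-group remains. Since $Q_{(13)(24)}=Q_{\rm id}$ and $Q_{(14)(23)}=Q_{(12)(34)}$, we count $\rm id$ and $(12)(34)$ twice each. For these, $w^\pi$ is $w$ or $w^*$, only $e\in G$ contributes, and
$$\begin{aligned}\Gamma_{\rm id}(e)&=\langle C_{XX;e_1},C_{XX;e_3}\rangle\langle C_{YY;e_2},C_{YY;e_4}\rangle,\\ \Gamma_{(12)(34)}(e)&=\langle C_{XY;e_1},C_{XY;e_3}\rangle\langle C_{YX;e_2},C_{YX;e_4}\rangle .\end{aligned}$$

Fix $e\in G$ with $e_3-e_1=rp$. Translation by $e$ corresponds to shifting $(k,k',i,j)$ by $(0,r,e_1,e_2)$. If $p=1$, we may instead shift by $(e_2,e_2+r,e_1-e_2,0)$ or by $(e_1,e_1+r,0,e_2-e_1)$. Under either hypothesis we therefore need to shift only indices whose ranges diverge. Hence $|w(\cdot-e)-w|_1=\mathrm o(L^2mn)$, and we may put $e=0$ in the inner sum at a cost $\mathrm o(\sigma^2)$.

Summing the two functions $\Gamma_\pi$ over $G$ gives $\sum_r\phi_{XX}(rp)\phi_{YY}(rp)$ and $\sum_r\phi_{XY}(rp)\phi_{YX}(rp)$. Finally, $C_{YX;e}=C_{XY;-e}^*$ implies $\phi_{YX}=\phi_{XY}$.

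(b) This follows from (A.9).

(c) At least $\rho/2$ integers $q$ satisfy $|q|\le(\rho-1)/2$. For them, $|q|\le L/2$ and $|q|p\le(m\wedge n)/2$. In the present case all $\Gamma_\pi$ are non-negative, so (A.5) gives $\mathbb EU^2\ge|w|_2^2\ge\rho L^2mn/32$. Moreover,
$$\operatorname{Var}\sum_k\|\mathscr X_k\|^2=2\sum_{|q|<L}(L-|q|)(m-|q|p)^+\ge\rho Lm/4,$$
and likewise for $Y$. Thus $\mathbb E\Lambda^2\ge\rho Lmn(m+n)/4$ and $v\ge\sigma^2/32$. By (4.2), $\mathbb E|T^\circ|=\sqrt{2v/\pi}+\mathrm o(\sigma)$. □

**Proof of Corollary 4.1.** We have $\sigma^2\sim\rho L^2mn$, and the preceding count gives $\chi_1\ge\rho mn/8$. Also $\phi_{XX}(0)\ge\|C_{XX;0}\|^2>0$. Now apply Theorems 4.2 and 4.3 (a)–(b). □

**Proof of Theorem 4.4.** By symmetry let $n\le m$. Put $\mathfrak x:=\sqrt L\,\bar{\mathscr X}$ and $\mathfrak y:=\sqrt L\,\bar{\mathscr Y}$. Then
$$(L-1)(\hat{\mathscr C}'-\mathscr C)=S+\mathscr C-\mathfrak x\otimes\mathfrak y .$$
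By (B.5), $\|\mathfrak x\|_4^2\lesssim m$ and $\|\mathfrak y\|_4^2\lesssim n$. By Lemma B.1 (a), $\|\mathscr C\|^2\le n$, and $\mathscr C$ has operator norm at most 1. Together with (A.7), this gives
$$\mathbb E|T'-T|\lesssim mn+n\sqrt{Lm}+\mathbb E|\langle S,\mathfrak x\otimes\mathfrak y\rangle|\lesssim\sqrt L\,mn .$$
If $n=\mathrm o(\rho L)$, the first two summands are $\mathrm o(\sigma)$. We treat the third with Lemma B.2.

For the uniform bound, note that
$$D_a\langle\mathscr X_k,\mathfrak x\rangle=\langle D_a\mathscr X_k,\mathfrak x\rangle+\langle\mathscr X_k^{\{a\}},D_a\mathfrak x\rangle .$$
In the last term, each $D_aX_u$ is paired with $L^{-1/2}$ times a sum of at most $\mu$ distinct entries of $X^{\{a\}}$. So (B.5) gives
$$\|D_a\langle\mathscr X_k,\mathfrak x\rangle\|_2\lesssim\sum_i\delta_X(kp+i-a)+\sqrt{\mu/L}\sum_{u\in I_1}\delta_X(u-a).$$
By (B.1) and Young's inequality, $\operatorname{Var}\langle\mathscr X_k,\mathfrak x\rangle\lesssim m$. Its mean is at most $m/\sqrt L$ in modulus. The analogous bounds hold for $Y$. Since
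$$\langle S,\mathfrak x\otimes\mathfrak y\rangle=\sum_k\langle\mathscr X_k,\mathfrak x\rangle\langle\mathscr Y_k,\mathfrak y\rangle-L\langle\mathscr C\mathfrak x,\mathfrak y\rangle,$$
we obtain $\mathbb E|\langle S,\mathfrak x\otimes\mathfrak y\rangle|\lesssim\sqrt{mn(L+m)(L+n)}\lesssim\sigma$ whenever $n\le\rho L$.

Now let $X$ and $Y$ be simple. For fixed $j$, each coordinate of $(S\mathfrak x)_j$ is a finite sum of expressions
$$L^{-1/2}\sum_{k,k',i}\big({:}z_1z_2z_3{:}+z_2\,\mathbb E(z_1z_3)+z_1\,\mathbb E(z_2z_3)+\mathbb E(z_1z_2z_3)\big).$$
The three Wick forms have arrays with squared $\ell^2$-norms $Lm$, $\mathrm O(m^2)$ and $\mathrm O(\mu^2|I_1|/L)=\mathrm O(m^2)$. The constant term is $\mathrm O(\sqrt L)$. Lemma B.4 (a) gives $\mathbb E\|S\mathfrak x\|^2=\mathrm O(mn(L+m))$. Hence
$$\mathbb E|\langle S\mathfrak x,\mathfrak y\rangle|=\mathrm O\big(\sigma\sqrt{n/(\rho L)}\big)=\mathrm o(\sigma).\qquad\square$$

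## Appendix B: Side results

Below, $\beta$ denotes a bilinear map between Hilbert spaces with norm at most 1. A *matching array* is a finite real matrix with at most one non-zero entry in each row and each column. The first two lemmas collect standard arguments for physical dependence, cf. [12, 17].

**Lemma B.1.** *(a) For square-integrable functions $F,G$ of the innovations,*
$$\|\mathbb E\beta(F^\circ,G^\circ)\|\le\sum_a\|D_aF\|_2\|D_aG\|_2. \tag{B.1}$$
*For admissible processes, $\|X_0\|_4\le\Theta(X)$, $\sum_r|\gamma_X(r)|\le\Theta(X)^2$ and $\sum_r\|C_{XY;r}\|\le\Theta(X)\Theta(Y)$.*

*(b) Let $Z_t$ and $\tilde Z_u$ be centered $L^4$-functions of the innovations. Assume $\|D_aZ_t\|_4\le\delta(t-a)$ and $\|D_a\tilde Z_u\|_4\le\tilde\delta(u-a)$, where $|\delta|_1,|\tilde\delta|_1\le1$. For a matching array $b$, put $F:=\sum_{t,u}b(t,u)\beta(Z_t,\tilde Z_u)$. Then*
$$\|F^\circ\|_2\le2|b|_2. \tag{B.2}$$
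*If $(t,u)\mapsto t-u$ is injective on the support of $b$, then also $\|\mathbb EF\|\le|b|_\infty$.*

*Proof.* The martingale differences of $F$ are $P_aF:=\mathbb E(D_aF\mid\varepsilon_l,\,l\le a)$, and $F^\circ=\sum_aP_aF$. Their orthogonality gives (B.1), and the triangle inequality gives $\|F^\circ\|_4\le\sum_a\|D_aF\|_4$. The rest of (a) and the bound on $\mathbb EF$ follow by summation. In (b),
$$\|D_aF\|_2\le\sum_{t,u}|b(t,u)|\big(\delta(t-a)+\tilde\delta(u-a)\big).$$
By Young's inequality, the $\ell^2$-norm of the right-hand side in $a$ is at most $2|b|_2$. Now use (B.1). □

A map is *biquadratic* if it has the form $\Psi(X,Y)=\psi(X,Y,X,Y)$, with $\psi$ four-linear into a normed space.

**Lemma B.2.** *Simple processes are dense among admissible ones in the norm $\Theta$. A family of biquadratic maps with a common bound $\|\Psi(X,Y)\|\le C\Theta(X)^2\Theta(Y)^2$ is equicontinuous. In particular, if a sequence of such maps tends to zero on simple pairs, it does so on all admissible pairs.*

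*Proof.* Put $Z^K_t:=\mathbb E(Z_t\mid\varepsilon_{t-K},\dots,\varepsilon_{t+K})$. Then $\delta_{Z-Z^K}(t)\le2\delta_Z(t)\wedge2\|Z_0-Z_0^K\|_4$, so $\Theta(Z-Z^K)\to0$ by dominated convergence. On functions of $2K+1$ fixed innovations, $\Theta\le2(2K+1)\|\cdot\|_4$. It remains to approximate $Z_0^K$ in $L^4$ by centered, finitely valued functions of these innovations.

Polarization in $X$ and in $Y$ shows that each $\Psi$ is Lipschitz on bounded sets, with a constant depending only on $C$ and the set. □

For a real array $f$ with $r$ indices, define the norm
$$[f]:=\sup\Big(\sum_{u_1,\dots,u_r}f(u_1,\dots,u_r)^2\,g_1(u_1)\cdots g_r(u_r)\Big)^{1/2},$$
where the supremum is over all $g_l\ge0$ with $|g_l|_2\le1$. Then $[f]\le|f|_4$, with equality for $r=1$. In the next lemma, $\omega$ always counts as one index.

**Lemma B.3.** *Let $Z^1,\dots,Z^d$, $d\le4$, be simple with $\Theta(Z^c)\le1$, and let $K_1,\dots,K_d\subset\mathbb Z$ be finite. Let $(\Phi_\omega)_\omega$ be a finite family of Hilbert space-valued maps that are affine in each of the $d$ arguments $z^c=(z^c_t)_{t\in K_c}$.*

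*For $\emptyset\ne A\subseteq\{1,\dots,d\}$ and $t_A=(t_c)_{c\in A}$, let $f_A(\omega,t_A)$ be the multilinear operator norm of the mixed derivative of $\Phi_\omega$ in $(z^c_{t_c})_{c\in A}$. Evaluate $\Phi$ and $f_A$ at $(Z^1,\dots,Z^d)$. Then, with $4/0:=\infty$,*
$$\big\||\Phi^\circ|_4\big\|_{4/d}\lesssim\sum_{A\ne\emptyset}\big\|[f_A]\big\|_{4/(d-|A|)}\prod_{c\in A}|K_c|^{1/4}. \tag{B.3}$$
*In particular, if $\Phi_\omega=\sum_{t,u}b(\omega,t,u)\beta(Z^1_t,Z^2_u)$ with matching arrays $b(\omega,\cdot,\cdot)$, then*
$$\big\||\Phi^\circ|_4\big\|_2\lesssim[b]\,(|K_1||K_2|)^{1/4}. \tag{B.4}$$
*Also, for admissible $Z$ and finite $K\subset\mathbb Z$,*
$$\Big\|\sum_{t\in K}Z_t\Big\|_4\lesssim\Theta(Z)|K|^{1/2}. \tag{B.5}$$

*Proof.* We use [8, Theorem 1.5]. Let $\varphi$ map $\{-1,1\}^N$ into a Banach space of finite cotype, and let $1\le r<\infty$. Let $x,\zeta$ be independent uniform sign vectors, and let $x^a$ be $x$ with the $a$-th sign reversed. The theorem states that
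$$\|\varphi(x)-\mathbb E\varphi(x)\|_r\le C\Big\|\sum_a\zeta_a\,\frac{\varphi(x)-\varphi(x^a)}2\Big\|_r,$$
with $C$ depending only on $r$ and the space. We need only $r=4/d$ and the space $\ell^4(\ell^2)$, which has cotype 4.

Condition on $(\varepsilon,\varepsilon')$. Let $\varphi(x)$ be $\Phi$ computed with $\varepsilon_a$ where $x_a=1$, and with $\varepsilon_a'$ elsewhere. Unconditionally, $\varphi(x)$ and $\varphi(-x)$ are independent copies of $\Phi$. Hence
$$\big\||\Phi^\circ|_4\big\|_r\le\big\||\varphi(x)-\varphi(-x)|_4\big\|_r\le2\big\||\varphi(x)-\mathbb E_x\varphi|_4\big\|_r .$$
Apply the cited theorem. Then use Jensen's inequality in $\zeta$, and the bound $\mathbb E\|\sum_a\zeta_ay_a\|^4\le3(\sum_a\|y_a\|^2)^2$ for vectors in a Hilbert space. This gives
$$\big\||\Phi^\circ|_4\big\|_r\lesssim\Big\|\Big(\sum_\omega\Big(\sum_a\|D_a\Phi_\omega\|^2\Big)^2\Big)^{1/4}\Big\|_r. \tag{B.6}$$

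Put $\xi_{c,e}(t):=\|D_{t-e}Z_t^c\|$ for $t\in K_c$, and $\xi_{c,e}(t):=0$ otherwise. Taylor's formula is exact for multi-affine maps, so
$$\|D_a\Phi_\omega\|\le\sum_{A\ne\emptyset}\sum_{e\in\mathbb Z^A}f_A\big(\omega,(a+e_c)_{c\in A}\big)\prod_{c\in A}\xi_{c,e_c}(a+e_c).$$
Fix $A$ and $e$. The sum over $a$ of the squared summands is at most
$$\sum_{t_A}f_A(\omega,t_A)^2\prod_{c\in A}\xi_{c,e_c}(t_c)^2 .$$
By duality, the $\ell^2$-norm of this expression in $\omega$ is at most $[f_A]^2\prod_{c\in A}|\xi_{c,e_c}|_4^2$.

By Minkowski's inequality, the random variable on the right of (B.6) is thus at most $\sum_{A,e}[f_A]\prod_{c\in A}|\xi_{c,e_c}|_4$. Since $\||\xi_{c,e}|_4\|_4=|K_c|^{1/4}\delta_{Z^c}(e)$, Hölder's inequality and summation over $e$ prove (B.3).

For (B.4), we have $f_{\{1,2\}}\le|b|$. The matching property gives $f_{\{1\}}(\omega,t)^2\le\sum_ub(\omega,t,u)^2\|Z_u^2\|^2$. Hence $[f_{\{1\}}]\le[b]\,|(Z^2_u)_{u\in K_2}|_4$, and symmetrically for $f_{\{2\}}$. Finally, (B.5) is the case $d=1$, extended by density. □

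Wick products of real random variables with all moments are defined recursively by ${:}1{:}=1$ and
$$\prod_{c\in A}z_c=\sum_{A'\subseteq A}{:}\prod_{c\in A'}z_c{:}\ \ \mathbb E\prod_{c\in A\setminus A'}z_c. \tag{B.7}$$
Arrange the factors of $r$ Wick products in $r$ rows. A *diagram* is a partition of all entries that connects the rows and has no block contained in a single row. The diagram formula [4] states that the joint cumulant of the Wick products is the sum, over all diagrams, of the products of the joint cumulants of the blocks.

A *Wick form* of order $d$ is a finite sum $\sum_tb(t)\,{:}z^1_{t_1}\cdots z^d_{t_d}{:}$, where the $z^c$ are real coordinates of fixed simple processes. A *flattening* of $b$ is the matrix obtained by splitting its indices into two non-empty groups. Part (b) below is a version of the contraction criterion known for multiple Wiener integrals [13].

**Lemma B.4.** *Consider $r\ge2$ Wick forms with arrays $b_1,\dots,b_r$. The constants below depend only on $r$, the orders and the processes.*

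*(a) Each diagram contributes $\mathrm O(\prod_l|b_l|_2)$ to their joint cumulant. If a block contains entries $c\ne d$ of row $l$, then $b_l$ may be restricted to $|t_c-t_d|\le K$ in this bound, for a constant $K$.*

*(b) Let $r\ge3$ and let all orders be at least 2. If all $|b_l|_2\le1$ and all flattenings have spectral norm at most $\epsilon$ after taking absolute values of the entries, then the joint cumulant is $\mathrm O(\epsilon)$.*

*Proof.* The cumulant of a block is bounded, and it vanishes unless all times in the block are at bounded distance. Write these times as one free variable per block plus bounded offsets, and fix the offsets. It then suffices to bound $\sum\prod_lg_l$. Here $g_l$ is a restriction of $|b_l|$ and depends on the set $E_l$ of variables whose blocks meet row $l$.

Every variable occurs in at least two of the $g_l$. Summing out one variable at a time, with Cauchy–Schwarz and $|\cdot|_\infty\le|\cdot|_2$, gives
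$$\sum\prod_lg_l\le\prod_l|g_l|_2. \tag{B.8}$$
This proves (a).

For (b), suppose first that all $E_l$ coincide. Bound $g_1$ by $|b_1|_\infty\le\epsilon$, and apply (B.8) to the other $r-1\ge2$ factors.

Otherwise, connectedness gives rows $l,l'$ with $E_l\cap E_{l'}\ne\emptyset$ and $E_l\not\subseteq E_{l'}$. Let $g$ be the sum of $g_lg_{l'}$ over the variables that occur in no other row. These variables lie in $E_l\cap E_{l'}$. By non-negativity, $|g|_2$ is at most the $\ell^2$-norm of the sum of $g_lg_{l'}$ over all variables in $E_l\cap E_{l'}$.

That sum is a matrix product, in which $g_l$ is a submatrix of a flattening of $|b_l|$. Hence $|g|_2\le\epsilon$. Applying (B.8) to $g$ and the remaining factors finishes the proof. □

## References

[1] Aue A. & Klepsch J. (2017) Estimating functional time series by moving average model fitting. arXiv:1701.00770.

[2] Bai Z.D. & Silverstein J.W. (2004) CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.*, **32**, 553–605.

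[3] Chatterjee S. (2008) A new method of normal approximation. *Ann. Probab.*, **36**, 1584–1610.

[4] Giraitis L. & Surgailis D. (1986) Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*, 21–71. Boston: Birkhäuser.

[5] Hong Y. (1996) Consistent testing for serial correlation of unknown form. *Econometrica*, **64**, 837–864.

[6] Hörmann S. & Kokoszka P. (2010) Weakly dependent functional data. *Ann. Statist.*, **38**, 1845–1884.

[7] Horváth L. & Rice G. (2015) Testing for independence between functional time series. *J. Econometrics*, **189**, 371–382.

[8] Ivanisvili P., van Handel R. & Volberg A. (2020) Rademacher type and Enflo type coincide. *Ann. of Math.*, **192**, 665–678. Numbering as in arXiv:2003.06345.

[9] Kühnert S. (2022) Lagged covariance and cross-covariance operators of processes in Cartesian products of abstract Hilbert spaces. *Electron. J. Statist.*, **16**, 4823–4862.

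[10] Kühnert S. (2024) Estimating lagged (cross-)covariance operators of $L^p$-$m$-approximable processes in Cartesian product Hilbert spaces. arXiv:2402.08110.

[11] Ledoit O. & Wolf M. (2002) Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. *Ann. Statist.*, **30**, 1081–1102.

[12] Liu W. & Wu W.B. (2010) Asymptotics of spectral density estimates. *Econometric Theory*, **26**, 1218–1245.

[13] Nualart D. & Peccati G. (2005) Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, **33**, 177–193.

[14] Qiu J., Li Z. & Yao J. (2021) Asymptotic normality for eigenvalue statistics of a general sample covariance matrix when $p/n\to\infty$ and applications. arXiv:2109.06701.

[15] Rice G. & Shum M. (2019) Inference for the lagged cross-covariance operator between functional time series. *J. Time Series Anal.*, **40**, 665–692.

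[16] Shao X. (2011) Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. *Econometric Theory*, **27**, 312–343.

[17] Wu W.B. (2005) Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA*, **102**, 14150–14154.

[18] Xiao H. & Wu W.B. (2011) Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.
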